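# When Silence Generalises: A Sharp, Distribution-Free Marchenko–Pastur Threshold for Null-Space Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Null-space drift probes and null-space model edits both use directions that are nearly silent on a calibration set. We determine how loud such directions can be on new data. Let $A,A_1,\dots,A_n$ be i.i.d. positive semidefinite $D\times D$ matrices with an arbitrary law, and let $\widehat\Sigma$ be the average of $A_1,\dots,A_n$. We prove that with probability at least $1-\delta$, simultaneously for all $Q\succeq0$ and $\tau>0$,

$$\Pr_A\{\operatorname{tr}(QA)\ge\tau\}\le\Big(\sqrt{\operatorname{tr}(Q\widehat\Sigma)/\tau}+\sqrt\Gamma\Big)^2 .$$

Here $\Gamma\le4(D+\log(2/\delta))/n$ always, and $\Gamma=(1+o(1))D/n$ when $\log(2/\delta)=o(D)$. No moment, boundedness, small-ball or eigengap condition is needed. The inequality is attained at the lower Marchenko–Pastur edge. It yields the exact factor, $(\sqrt\varepsilon-\sqrt\gamma)^{-2}$, by which calibration leakage must be inflated to guarantee false-alarm rate $\varepsilon$ when $D/n\to\gamma<\varepsilon$. For $\gamma>\varepsilon$ no finite factor works. We also obtain a version with the observed effective rank in place of $D$, a logarithm-free spectral lower bound for arbitrary sample covariances, and a KL certificate that covers all multi-layer edits at once.

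## 1 Introduction

Zero-Direction Probing [1] monitors a language model through the null spaces of its base activations. Editing methods such as AlphaEdit [2] and LoRA-Null [3] use the same spaces to protect existing behaviour. In each case the silent directions are computed from finitely many prompts and then trusted on others.

That step needs justification. The directions were selected for being quiet on the calibration set, so their observed leakage understates their true leakage. The thresholds in [1] treat the null basis as fixed and the activations as i.i.d. Gaussian. Real activations can be heavy-tailed, and they are dependent across tokens and layers. The question underneath the programme is therefore:

> *If a probe or an edit is nearly silent on the calibration prompts, and was chosen by looking at them, how loud can it be on the next prompt?*

We give a sharp answer. For every activation law, Markov's inequality remains valid with the *empirical* mean in place of the true mean, uniformly over all quadratic probes, after a correction of exactly Marchenko–Pastur form.

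**Setting and scope.** Prompts are independent and identically distributed. The activations within a prompt may have any joint law. All results are theoretical, and none relies on a theorem of [1].

**Contributions.**

1. **Silence–Transfer** (Thm. 1). The smallest empirical leakage among probes that leak on the population obeys the scalar binomial Chernoff bound, after an additive shift by the observed effective rank.
2. **Universal Edge** (Thm. 2). This is the main result and contains the inequality in the abstract. In matrix form, it says that a sample covariance dominates the covariance of a down-weighted population within squared Hellinger distance about $D/n$ of the true one.
3. **Exact threshold** (Thm. 3). We determine the optimal distribution-free threshold when $D/n$ converges. The worst case is attained by an SVD-truncated null basis.
4. **Certified editing** (Thm. 4). One calibration set certifies all edits of all layers. Its size scales with the sum of the layer widths and does not depend on context length.

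These results address the open problems in [1] on non-Gaussian null models and certified editing, while allowing arbitrary coupling of token positions and layers.

**Limitations and outlook.** The thresholds are optimal in the worst case over laws, so they can be conservative for a particular model. Converting leakage into KL divergence requires downstream Lipschitz constants. We do not claim that the lower-order term in $\Gamma$ is optimal.

**Organisation.** Section 3 writes the probes in a common form and proves the key deterministic lemma. Sections 4.1–4.3 prove the two inequalities and their optimality. Sections 4.4 and 4.5 give applications.

## 2 Related Work

**Null-space probes and certificates.** The probes we study come from [1]. A single fixed probe can be calibrated on held-out data by conformal prediction [4], and a given update can be audited on a stated traffic distribution [5]. Our guarantee is uniform, so the calibration set may be used to design the probes and may be reused indefinitely.

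**The lower spectral edge.** The edge $(1-\sqrt\gamma)^2$ of the Marchenko–Pastur law [6] is the limit of the least eigenvalue for i.i.d. entries [7, 8] and for isotropic vectors satisfying a tail-projection condition [9]. Non-asymptotic bounds require moment or small-ball control relative to a fixed covariance [10–14]. Our inequality is affine invariant, needs no such control, and keeps the sharp constant.

**Uniform sampling.** Cohen et al. [15] show that reweighting an $\varepsilon$-fraction of the rows of any matrix makes uniform sampling effective. With matrix Chernoff bounds this takes $O(D\log D/\varepsilon)$ rows. Theorem 2(iii) removes the logarithm for the lower spectral bound by letting the exceptional rows depend on the sample.

**Distribution-free learning.** For rank-one probes and samples, covering arguments compare truncated population norms with empirical norms, with a constant-factor loss and an error of order $D\log n/n$ [16, Ch. 11]. We remove the logarithm and find the exact constants. Direct use of VC theory or scenario optimisation [17] for general probes pays for about $D^2$ parameters.

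**Proof ingredients.** Barrier methods for spectral edges are due to Batson, Spielman and Srivastava [18], and to Srivastava and Vershynin [10] in the random setting. We use the central-path duality gap [19] and the smoothness of logarithmic loss relative to $-\log\det$ [20]. Our leave-one-out counting follows the pattern of sampling lemmas [21] and leverage-score arguments [22]. The tilting in Section 4.2 is inspired by the entropy method on Poisson space [23]. To our knowledge, the resulting inequalities are new.

## 3 Quadratic-Leakage Framework

Let $\mathbb S_+$ be the cone of real positive semidefinite $D\times D$ matrices, and write $\langle Q,A\rangle=\operatorname{tr}(QA)$. A prompt $x$ produces a matrix $A(x)\in\mathbb S_+$. A *probe* is a matrix $Q\in\mathbb S_+$, and its *leakage* on $x$ is $\langle Q,A(x)\rangle$.

### 3.1 Probes

Let $H(x)$ be the token-by-feature activation matrix of a layer, $F(x)$ a Fisher matrix, and $V$ any estimated null basis. The first three rows below are the probes of [1], evaluated on one prompt.

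| Quantity | $A(x)$ | $Q$ |
|---|---|---|
| Null-variance leak $\lVert HV\rVert_F^2$ | $H^\top H$ | $VV^\top$ |
| Spectral null-leakage $\lVert HV\rVert_F^2/\lVert H\rVert_F^2$ | $H^\top H/\lVert H\rVert_F^2$ | $VV^\top$ |
| Fisher leakage $\lVert FV\rVert_F^2$ | $F^2$ | $VV^\top$ |
| Leakage of a weight edit, $\sum_j\lVert H_j\Delta_j^\top\rVert_F^2$ | $\bigoplus_jH_j^\top H_j$ | $\bigoplus_j\Delta_j^\top\Delta_j$ |

### 3.2 A stable proxy for the worst probe

Throughout the paper,

$$f(s):=\frac{s}{1+s}.$$

The probe that overfits a sample most can change abruptly when one prompt is added. A log-determinant barrier stabilises it at a cost of at most $D$.

**Lemma 1** (Barrier stability). *Let $\mathcal Q\subseteq\mathbb S_+$ be nonempty, closed and convex, with $\mathcal Q+\mathbb S_+\subseteq\mathcal Q$. Let $h:\mathcal Q\to\mathbb R$ be bounded, continuous, concave and nondecreasing in the semidefinite order. For $M\succ0$, the function*

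$$J_M(Q):=h(Q)-\langle Q,M\rangle+\log\det Q$$

*has a unique maximiser $Q_M\succ0$ in $\mathcal Q$, which is continuous in $M$. Moreover:*

*(a) $h(R)-\langle R,M\rangle\le h(Q_M)-\langle Q_M,M\rangle+D$ for all $R\in\mathcal Q$;*

*(b) $Q_M\succeq M^{-1}$;*

*(c) $\langle Q_{M+A},A\rangle\ge f(\langle Q_M,A\rangle)$ for all $A\in\mathbb S_+$.*

*Proof.* The function $J_M$ is strictly concave. Its superlevel sets are compact subsets of the open cone, locally uniformly in $M$. This gives existence, uniqueness and continuity. Write $Q=Q_M$.

(a) Compare $Q$ with $Q+\eta(R-Q)$, use concavity of $h$, and let $\eta\downarrow0$. This gives

$$h(R)-h(Q)-\langle R-Q,M\rangle\le-\langle Q^{-1},R-Q\rangle\le D.$$

(b) Compare $Q$ with $Q+\eta B$ for $B\succeq0$. Since $h$ is nondecreasing, $\langle B,Q^{-1}-M\rangle\le0$. Hence $Q^{-1}\preceq M$.

(c) Assume $A\ne0$. The function $R\mapsto\log\det R-\log\langle R,A\rangle$ is concave on the open cone. Indeed, its second derivative in a symmetric direction $E$ is

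$$-\|X\|_F^2+\langle P,X\rangle^2,\qquad X=R^{-1/2}ER^{-1/2},\quad P=\frac{R^{1/2}AR^{1/2}}{\langle R,A\rangle}.$$

This is nonpositive because $P\succeq0$ has trace one.

Put $Q'=Q_{M+A}$, $s=\langle Q,A\rangle>0$ and $s'=\langle Q',A\rangle>0$. If $s'\ge s$ there is nothing to prove, so assume $s'<s$. Along $R_\eta=Q+\eta(Q'-Q)$, the function

$$k(\eta)=J_M(R_\eta)-\log\langle R_\eta,A\rangle$$

is concave on $[0,1]$. Optimality of $Q'$, concavity of $k$, and optimality of $Q$ give, in that order,

$$(s-s')\Big(\frac1{s'}-1\Big)\le k'(1-)\le k'(0+)\le\frac{s-s'}{s}.$$

Thus $1/s'\le1+1/s$, which is (c). □

For $h=0$, $\mathcal Q=\mathbb S_+$ and rank-one $A$, part (c) is the Sherman–Morrison identity. The lemma shows that convex constraints and higher rank can only improve stability.

## 4 Theoretical Analysis

### 4.0 Notation and Standing Assumptions

**A1 (Sampling).** The matrices $A_1,A_2,\dots$ are i.i.d. from an arbitrary Borel probability measure $\mu$ on $\mathbb S_+$. The first $n$ form the calibration set.

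This is the only standing assumption. For a fixed ridge level $\lambda\ge0$, set

$$\widehat\Sigma=\frac1n\sum_{i=1}^nA_i,\qquad\widehat\Sigma_\lambda=\widehat\Sigma+\lambda I,\qquad\widehat r_\lambda=\operatorname{tr}\big(\widehat\Sigma\,\widehat\Sigma_\lambda^{-1}\big),$$

with $\widehat r_0:=\operatorname{rank}\widehat\Sigma$. The *soft leak rate* of a probe is

$$\Phi(Q):=\int f(\langle Q,A\rangle)\,d\mu(A)\in[0,1).$$

It is continuous, concave and nondecreasing. It is close to the mean leakage when leakage is small, and $\Phi(\alpha Q)$ tends to the probability of nonzero leakage as $\alpha\to\infty$. We write $\operatorname{kl}(w,\varphi)$ for the relative entropy of Bernoulli$(w)$ with respect to Bernoulli$(\varphi)$.

### 4.1 Silence–Transfer Theorem

**Theorem 1** (Silence–Transfer). *Fix $\varphi\in(0,1)$ and $\lambda\ge0$, and let*

$$W:=\inf_{Q\succeq0:\ \Phi(Q)\ge\varphi}\langle Q,\widehat\Sigma_\lambda\rangle+\frac{\widehat r_\lambda}{n}.$$

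*Then $\mathbb EW\ge\varphi$, and for $0<w<\varphi$,*

$$\Pr\{W\le w\}\le e^{-n\operatorname{kl}(w,\varphi)}.$$

*Proof.* Let $\mathcal Q=\{\Phi\ge\varphi\}$. If it is empty, then $W=\infty$. Otherwise Lemma 1 applies with $h=0$. Assume first that $\lambda>0$ and fix $\Lambda=n\lambda$. Define

$$U(S):=\inf_{Q\in\mathcal Q}\langle Q,S+\Lambda I\rangle+D-\Lambda\operatorname{tr}(S+\Lambda I)^{-1},\qquad S_j:=\sum_{i\le j}A_i .$$

The function $U$ is nondecreasing, and $U(S_n)=nW$.

**Step 1: Leave one prompt out.** Fix $j\ge1$ and put $M=S_j+\Lambda I$. For $i\le j$ let $\xi_i=f(\langle Q_{M-A_i},A_i\rangle)\in[0,1]$. Lemma 1(c), followed by (a) and (b), gives

$$\sum_{i\le j}\xi_i\le\langle Q_M,S_j\rangle=\langle Q_M,M\rangle-\Lambda\operatorname{tr}Q_M\le U(S_j).\tag{1}$$

The matrix $Q_{M-A_i}$ lies in $\mathcal Q$ and does not depend on $A_i$. Therefore

$$\mathbb E[\xi_i\mid(A_l)_{l\ne i}]=\Phi(Q_{M-A_i})\ge\varphi.\tag{2}$$

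Taking $j=n$ shows that $\mathbb E\min(W,1)\ge\varphi$.

**Step 2: A recursion in the sample size.** Let $y=nw$ and $p_j=\Pr\{U(S_j)\le y\}$. By (1) and monotonicity of $U$,

$$(j-y)\,\mathbf 1\{U(S_j)\le y\}\le\sum_{i\le j}(1-\xi_i)\,\mathbf 1\{U(S_j-A_i)\le y\}.$$

Taking expectations and using (2),

$$(j-y)\,p_j\le j(1-\varphi)\,p_{j-1}.$$

The function $g(t)=\log\frac{1-\varphi}{1-y/t}$ is decreasing and nonpositive for $t\ge y/\varphi$. It is the derivative of $-t\operatorname{kl}(y/t,\varphi)$, which vanishes at $t=y/\varphi$. Iterating the recursion gives

$$\log p_n\le\sum_{y/\varphi<j\le n}g(j)\le\int_{y/\varphi}^ng(t)\,dt=-n\operatorname{kl}(w,\varphi).$$

**Step 3: The case $\lambda=0$.** As $\lambda\downarrow0$, the variable $W$ converges pointwise to its value at $\lambda=0$. Bounded convergence preserves $\mathbb E\min(W,1)\ge\varphi$. Fatou's lemma gives the tail bound for $\{W<w'\}$ for each $w'\in(w,\varphi)$. Let $w'\downarrow w$. □

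*Remark 1 (Tightness).* Let $D>n$ and $A=\beta gg^\top$, with independent $\beta\sim\text{Bernoulli}(\varepsilon)$ and $g\sim N(0,I_D)$. For $\lambda=0$ and $\varphi<\varepsilon$, the infimum is zero and $nW\sim\text{Binomial}(n,\varepsilon)$. Letting $\varphi\uparrow\varepsilon$ shows that neither the mean bound nor the exponent can be improved.

**Corollary 1** (Plug-in threshold). *Fix $\lambda\ge0$ and $\varepsilon,\delta\in(0,1)$ with $n\varepsilon\ge16\log(1/\delta)$. With probability at least $1-\delta$ the following implication holds: if $\widehat r_\lambda\le n\varepsilon/8$, then*

$$\mu\Big\{\langle Q,A\rangle>\tfrac8\varepsilon\langle Q,\widehat\Sigma_\lambda\rangle\Big\}\le\varepsilon\qquad\text{for every }Q\succeq0.$$

*Proof.* Take $\varphi=\varepsilon/2$ and $w=\varepsilon/4$, so that $\operatorname{kl}(w,\varphi)\ge\varepsilon/16$. With probability at least $1-\delta$ we have $W>\varepsilon/4$. If also $\widehat r_\lambda\le n\varepsilon/8$, then every $R$ with $\Phi(R)\ge\varepsilon/2$ satisfies $\langle R,\widehat\Sigma_\lambda\rangle>\varepsilon/8$.

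If the conclusion failed for $Q$, some $\tau>8\langle Q,\widehat\Sigma_\lambda\rangle/\varepsilon$ would have $\mu\{\langle Q,A\rangle\ge\tau\}\ge\varepsilon$. Then $R=Q/\tau$ would contradict the previous sentence. □

**Interpretation.** Both the condition and the threshold are computed from the calibration set. For example, let $V$ consist of $k$ orthonormal eigenvectors of $\widehat\Sigma$ with eigenvalues at most $\lambda$. When the condition holds, its leakage exceeds $16k\lambda/\varepsilon$ on at most an $\varepsilon$-fraction of prompts. The spectrum need not have a gap at $\lambda$.

### 4.2 Universal Edge Theorem

Theorem 1 treats one level $\varphi$. We now treat all levels together. For $\delta\in(0,1)$ and a dimension parameter $D_*$, put $L=\log(2/\delta)$ and

$$\Gamma:=\min_{0<b\le1}\frac{\big(\sqrt{D_*}+\sqrt{L/b}\big)^2}{(1-b/2)\,n}.$$

The choices $b=1$ and $b=(L/D_*)^{1/3}$ give

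$$\Gamma\le\frac{4(D_*+L)}n,\qquad\text{and}\qquad\Gamma\le\frac{D_*+7D_*^{2/3}L^{1/3}}n\quad\text{if }L\le D_*.\tag{3}$$

**Theorem 2** (Universal Edge). *Fix $\lambda\ge0$ and take $D_*=D$. If $\lambda>0$ and $\Sigma=\mathbb EA$ exists, one may instead take $D_*=\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)$. With probability at least $1-\delta$, all of the following hold.*

*(i) For every $Q\succeq0$,*

$$\Phi(Q)\le\langle Q,\widehat\Sigma_\lambda\rangle+\Gamma.$$

*(ii) For every $Q\succeq0$ and $\tau>0$,*

$$\mu\{\langle Q,A\rangle\ge\tau\}\le\Big(\sqrt{\langle Q,\widehat\Sigma_\lambda\rangle/\tau}+\sqrt\Gamma\Big)^2.$$

*(iii) There is a measurable $u:\mathbb S_+\to[0,1]$, depending on the sample, such that*

$$\int u(A)^2A\,d\mu\preceq\widehat\Sigma_\lambda,\qquad\int(1-u)^2\,d\mu\le\Gamma.$$

*In particular, for $0<\beta<1$ the set $\mathcal G=\{u\ge1-\beta\}$ satisfies*

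$$\mu(\mathcal G)\ge1-\Gamma/\beta^2,\qquad(1-\beta)^2\int_{\mathcal G}A\,d\mu\preceq\widehat\Sigma_\lambda.\tag{4}$$

One very loud prompt can change the worst-case error in (i) by its whole size, so ordinary concentration around the mean is unavailable. The proof instead follows an exponential moment as prompts arrive. Lemma 1 will show that whenever the error is too large, new prompts reduce it quickly.

*Proof.* The case $A=0$ almost surely is trivial, so assume $D_*>0$. Assume also that $\lambda>0$ until Step 4. Fix $b\in(0,1]$ and put $c=b-b^2/2$.

**Step 1: Poissonisation.** Let $N_t$ be an independent unit-rate Poisson process. In this proof write $S_t=\sum_{i\le N_t}A_i$. For $t>0$ define

$$Z(t,S):=\max_{Q\succeq0}\big\{t\Phi(Q)-t\lambda\operatorname{tr}Q-\langle Q,S\rangle\big\}\in[0,t].$$

The maximum can be restricted to the compact set $\{\operatorname{tr}Q\le1/\lambda\}$. Thus $Z$ is convex and 1-Lipschitz in $t$. It is also continuous and nonincreasing in $S$.

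Fix $t$ and $\theta\ge0$, and abbreviate $S=S_t$ and $Z=Z(t,S)$. Let $\widetilde{\mathbb E}$ denote expectation under the law with density proportional to $e^{\theta Z}$. Put

$$\rho_A:=e^{\theta(Z(t,S+A)-Z(t,S))}\in(0,1],\qquad\mathcal E:=\frac t2\,\widetilde{\mathbb E}\int(1-\rho_A)^2\,d\mu(A).$$

The Mecke formula [24, Ch. 4] states that $\mathbb E\sum_{i\le N_t}g(A_i,S)=t\,\mathbb E\int g(A,S+A)\,d\mu(A)$ for measurable $g\ge0$. Under the tilted law it becomes

$$\widetilde{\mathbb E}\sum_{i\le N_t}g(A_i,S)=t\,\widetilde{\mathbb E}\int\rho_A\,g(A,S+A)\,d\mu(A).\tag{5}$$

**Step 2: A large error forces a large $\mathcal E$.** Apply Lemma 1 with $\mathcal Q=\mathbb S_+$, $h=t\Phi$ and $M=S+t\lambda I$. Set

$$f_A=f(\langle Q_M,A\rangle),\qquad Y=t\int f_A^2\,d\mu.$$

The derivative of $J_M(\alpha Q_M)$ vanishes at $\alpha=1$. Since $sf'(s)=f(s)-f(s)^2$, this says that

$$Y=t\Phi(Q_M)-\langle Q_M,M\rangle+D.\tag{6}$$

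Lemma 1(a) now gives $Z\le Y$. By Lemma 1(b),

$$Y\le t\Phi(Q_M)-\langle Q_M,S\rangle+r(S),\qquad r(S):=D-t\lambda\operatorname{tr}(S+t\lambda I)^{-1}.$$

All these terms are bounded, because (6) implies $\langle Q_M,M\rangle\le t+D$.

We claim that $\widetilde{\mathbb E}\,r(S)\le D_*$. This is immediate when $D_*=D$. For the other choice, $r$ increases and $e^{\theta Z}$ decreases when a point is added. Such bounded functions of a Poisson process are nonpositively correlated, by the Harris–FKG inequality [24, Ch. 20]. Concavity of $r$ then gives $\widetilde{\mathbb E}\,r(S)\le\mathbb E\,r(S)\le r(t\Sigma)=D_*$.

By (5) and Lemma 1(c),

$$\widetilde{\mathbb E}\langle Q_M,S\rangle=t\,\widetilde{\mathbb E}\int\rho_A\langle Q_{M+A},A\rangle\,d\mu\ge t\,\widetilde{\mathbb E}\int\rho_Af_A\,d\mu.$$

Consequently

$$\widetilde{\mathbb E}Y\le D_*+t\,\widetilde{\mathbb E}\int(1-\rho_A)f_A\,d\mu.$$

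Multiply by $b$ and use $b(1-\rho_A)f_A\le\frac12(1-\rho_A)^2+\frac12b^2f_A^2$. We obtain

$$c\,\widetilde{\mathbb E}Z\le c\,\widetilde{\mathbb E}Y\le bD_*+\mathcal E.\tag{7}$$

**Step 3: The quantity $\mathcal E$ slows the growth of the exponential moment.** By Danskin's theorem, the right derivative $\partial_tZ$ equals $\Phi(Q_0)-\lambda\operatorname{tr}Q_0$ for some maximiser $Q_0$ in the definition of $Z$. Testing $Z(t,S-A_i)$ with the same $Q_0$ shows that

$$t\,\partial_tZ=Z+\langle Q_0,S\rangle\le Z+\sum_{i\le N_t}\big(Z(t,S-A_i)-Z(t,S)\big).$$

Applying (5) to the sum gives

$$\theta\,\widetilde{\mathbb E}[t\,\partial_tZ]\le\theta\,\widetilde{\mathbb E}Z-t\,\widetilde{\mathbb E}\int\rho_A\log\rho_A\,d\mu.\tag{8}$$

Choose $t_0\in(0,n)$. For $t\in[t_0,n]$ let

$$\theta(t)=c(1-t_0/t),\qquad G(t)=\mathbb E\,e^{\theta(t)Z(t,S_t)}.$$

Expand $G$ by conditioning on $N_t$. The conditional expectations are bounded and Lipschitz in $t$, uniformly in the value of $N_t$. Hence $G$ is Lipschitz and can be differentiated from the right term by term. Differentiating the Poisson weights contributes $\widetilde{\mathbb E}\int(\rho_A-1)\,d\mu$ to $(\log G)'$. Together with (8), this yields

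$$t(\log G)'\le(t\theta'+\theta)\,\widetilde{\mathbb E}Z-t\,\widetilde{\mathbb E}\int(1-\rho_A+\rho_A\log\rho_A)\,d\mu.$$

Now $t\theta'+\theta=c$, and $1-\rho+\rho\log\rho\ge\frac12(1-\rho)^2$ on $(0,1]$. By (7),

$$t(\log G)'\le c\,\widetilde{\mathbb E}Z-\mathcal E\le bD_*.$$

Integrate from $t_0$, where $G=1$, to $n$. With $v=1-t_0/n$, which can be any number in $(0,1)$,

$$\mathbb E\,e^{vcZ(n,S_n)}\le(1-v)^{-bD_*}.\tag{9}$$

**Step 4: Proof of (i).** Use $-\log(1-v)\le v/(1-v)$ and Markov's inequality in (9), with $v=\sqrt L/(\sqrt{bD_*}+\sqrt L)$. This gives

$$\Pr\big\{cZ(n,S_n)>(\sqrt{bD_*}+\sqrt L)^2\big\}\le e^{-L}.$$

For the minimising $b$, the event is $\{Z(n,S_n)>n\Gamma\}$.

The event $\{N_n\le n\}$ has probability at least $1/2$ and is independent of the $A_i$. On it, $Z(n,S_n)\ge Z(n,n\widehat\Sigma)$. Therefore

$$\Pr\{Z(n,n\widehat\Sigma)>n\Gamma\}\le2e^{-L}=\delta,$$

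which is (i). With $D_*=D$, the failure events increase as $\lambda\downarrow0$ to the failure event for $\lambda=0$. So (i) also holds for $\lambda=0$.

**Step 5: Proof of (ii) and (iii).** Let $a=\langle Q,\widehat\Sigma_\lambda\rangle/\tau$. Applying (i) to $\alpha Q/\tau$ gives

$$\mu\{\langle Q,A\rangle\ge\tau\}\le\frac{\alpha a+\Gamma}{f(\alpha)}=(1+\alpha)a+(1+1/\alpha)\Gamma.$$

The infimum over $\alpha>0$ is $(\sqrt a+\sqrt\Gamma)^2$, proving (ii). The existence of $u$ in (iii) is the convex dual of (i), as shown in Appendix A. Markov's inequality for $(1-u)^2$ then gives (4). □

### 4.3 The Exact Distribution-Free Threshold

Call a factor $K\ge0$ *valid* for $(n,D,\varepsilon,\delta)$ if, for every $\mu$, with probability at least $1-\delta$,

$$\mu\{\langle Q,A\rangle>K\langle Q,\widehat\Sigma\rangle\}\le\varepsilon\qquad\text{for all }Q\succeq0.$$

Let $K^\star$ be the infimum of the valid factors, with $K^\star=\infty$ if there are none.

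**Theorem 3** (Exact threshold). *Fix $\varepsilon,\delta\in(0,1)$. If $n\to\infty$ and $D/n\to\gamma\in(0,\infty)$, then*

$$K^\star\longrightarrow\begin{cases}(\sqrt\varepsilon-\sqrt\gamma)^{-2},&\gamma<\varepsilon,\\ \infty,&\gamma\ge\varepsilon.\end{cases}$$

*If $\gamma>\varepsilon$, then $K^\star=\infty$ for all large $n$. The lower bounds use only rank-one samples and projectors onto bottom eigenvectors of $\widehat\Sigma$.*

*Proof.* **Upper bound.** Take $\lambda=0$ and $D_*=D$. If $\Gamma<\varepsilon$, let $K=(\sqrt\varepsilon-\sqrt\Gamma)^{-2}$. Apply Theorem 2(ii) and let $\tau\downarrow K\langle Q,\widehat\Sigma\rangle$. This shows that $K$ is valid. By (3) and $\Gamma\ge D/n$, we have $\Gamma\to\gamma$.

**Lower bound.** Fix $p\in(\varepsilon,1)$. Let $A=\beta gg^\top$ with independent $\beta\sim\text{Bernoulli}(p)$ and $g\sim N(0,I_D)$. The number $N$ of nonzero samples satisfies $N/n\to p$ in probability.

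If $\gamma>\varepsilon$, choose $p<\gamma$. With probability tending to one, $N<D$ and $\widehat\Sigma$ has a unit null vector $v$. The probe $vv^\top$ has zero empirical leakage, but positive leakage with $\mu$-probability $p>\varepsilon$. So no finite factor is valid.

If $\gamma\le\varepsilon$, then $\gamma<p$. By the Marchenko–Pastur theorem [6], the spectral distribution of $\widehat\Sigma$ converges in probability to a law whose support has left endpoint

$$e=p\big(1-\sqrt{\gamma/p}\big)^2=(\sqrt p-\sqrt\gamma)^2.$$

Let $Q$ project onto the bottom $k=\lfloor\sqrt D\rfloor$ eigenvectors. Since $k=o(D)$, we have $\langle Q,\widehat\Sigma\rangle\le k(e+o_{\Pr}(1))$. Given the sample, the fresh leakage has the law of $\beta\chi_k^2$, and $\chi_k^2/k\to1$ in probability.

For any fixed $K<1/e$, the false-alarm probability therefore converges to $p>\varepsilon$. Hence $\liminf K^\star\ge(\sqrt p-\sqrt\gamma)^{-2}$. Let $p\downarrow\varepsilon$. □

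**Interpretation.** If the population mean were known, Markov's inequality would give the factor $1/\varepsilon$. Estimating the mean and choosing the probe on the same data changes $\sqrt\varepsilon$ to $\sqrt\varepsilon-\sqrt{D/n}$. In particular, the coefficient of $D/n$ in Theorem 2 cannot be reduced.

*Remark 2 (Why not use the largest observed leakage?).* The threshold $\max_i\langle Q,A_i\rangle$ needs order $D^2$ prompts to be uniformly valid. To see this, let $A=xx^\top$ with $x$ uniform on $\{e_i+e_j:i<j\}$. Give $Q$ a unit diagonal, with $Q_{ij}=-1/D$ on observed pairs and $Q_{ij}=1/D$ on the others. Then $Q\succeq0$, and every unobserved pair exceeds the observed maximum.

### 4.4 Certified Multi-Layer Editing

Index the editable weight matrices by $j=1,\dots,m$ in order of evaluation. Let $H_j(x)$, with $d_j$ columns, be the base model's input to matrix $j$. An edit $\Delta$ adds $\Delta_j$ to matrix $j$. Let $\mathrm{KL}_\Delta(x)$ be the KL divergence between the base and edited next-token distributions, summed over the positions of $x$.

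**A2 (Only for this subsection).** In the network where matrices $j+1,\dots,m$ are edited, perturbing the output of matrix $j$ by $E$ changes the logits by at most $C_j\|E\|_F$ in Frobenius norm, for almost every prompt. The constants $C_j$ may depend on $\Delta$.

Define the calibration budget

$$B(\Delta):=\frac14\Big(\sum_jC_j\sqrt{\widehat\ell_j}\Big)^2,\qquad\widehat\ell_j:=\frac1n\sum_{i=1}^n\|H_j(x_i)\Delta_j^\top\|_F^2+\lambda\|\Delta_j\|_F^2.$$

**Theorem 4** (Certified editing). *Let $\Gamma$ be as in Theorem 2 for $A(x)=\bigoplus_jH_j(x)^\top H_j(x)$, so that $D=\sum_jd_j$. With probability at least $1-\delta$, every edit satisfying A2 obeys*

$$\Pr_x\{\mathrm{KL}_\Delta(x)\ge\tau\}\le\Big(\sqrt{B(\Delta)/\tau}+\sqrt\Gamma\Big)^2\qquad\text{for all }\tau>0.$$

*On the same event there is a single set $\mathcal X$ of prompts, of probability at least $1-4\Gamma$, such that*

$$\mathbb E_x\big[\mathrm{KL}_\Delta(x)\,\mathbf 1_{\mathcal X}(x)\big]\le4B(\Delta)\qquad\text{for every such edit}.$$

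*Proof.* Apply the edits one at a time, from last to first. When $\Delta_j$ is applied, the input to matrix $j$ is still $H_j(x)$. With $\ell_j(x)=\|H_j(x)\Delta_j^\top\|_F^2$, the total change in the logits is therefore at most $\sum_jC_j\sqrt{\ell_j(x)}$.

The Hessian of log-sum-exp has operator norm at most $1/2$. Hence the KL divergence is at most one quarter of the squared logit change. For any weights $w_j>0$, Cauchy–Schwarz gives

$$\mathrm{KL}_\Delta(x)\le\langle Q,A(x)\rangle,\qquad Q=\frac14\Big(\sum_lC_lw_l\Big)\bigoplus_j\frac{C_j}{w_j}\Delta_j^\top\Delta_j.$$

Theorem 2 is uniform in $Q$, so we may choose $w_j=(\widehat\ell_j+\eta)^{1/2}$. Then $\langle Q,\widehat\Sigma_\lambda\rangle\to B(\Delta)$ as $\eta\downarrow0$. Apply Theorem 2(ii), and apply (4) with $\beta=1/2$ and $\mathcal X=\{x:A(x)\in\mathcal G\}$. □

**Implication.** The constraint $B(\Delta)\le B_0$ is a certified KL trust region. It remains valid along an unlimited sequence of adaptive edits, with $\Delta$ the cumulative change from the base model. This holds even if the editor knows the calibration set.

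### 4.5 Least Eigenvalues and Linear Probes

We record two consequences outside drift monitoring. In both, $\lambda=0$ and $D_*=D$.

**Corollary 2** (Least eigenvalue). *Suppose $\mathbb EA=I$ and $\mathbb E(v^\top Av)^2\le\kappa$ for all unit vectors $v$. Then*

$$\mathbb E\,\lambda_{\min}(\widehat\Sigma)\ge\big(1-\sqrt{\kappa D/n}\big)_+^2,$$

*and $\lambda_{\min}(\widehat\Sigma)\ge(1-\sqrt{\kappa\Gamma})_+^2$ with probability at least $1-\delta$.*

*Proof.* Jensen's inequality under the probability measure $(v^\top Av)\,d\mu$ gives $\Phi(\alpha vv^\top)\ge\alpha/(1+\kappa\alpha)$. Theorem 1 then yields

$$\mathbb E\,\lambda_{\min}(\widehat\Sigma)\ge\frac1{1+\kappa\alpha}-\frac{D}{n\alpha}.$$

Optimise over $\alpha>0$. For the second claim, use Theorem 2(i) in the same way. □

The rate $\sqrt{\kappa D/n}$ is known [12, 13]. Corollary 2 gives it in explicit Marchenko–Pastur form.

**Corollary 3** (Least squares with arbitrary design). *Let $(x_i,y_i)$ be i.i.d. with $x_i\in\mathbb R^D$ and $y_i=\theta^\top x_i+\zeta_i$. Suppose $|\theta^\top x|\le R$ almost surely, where $R>0$, and that $\zeta_i$ is centred and $\sigma$-sub-Gaussian given $x_i$. With probability at least $1-2\delta$, every least-squares solution $\widehat\theta$ satisfies*

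$$\mathbb E_x\big(\operatorname{clip}_{[-R,R]}(\widehat\theta^\top x)-\theta^\top x\big)^2\le(6\sigma^2+32R^2)\,\frac{D+\log(2/\delta)}n.$$

*Proof.* Let $A=xx^\top$ and $v=\widehat\theta-\theta$. The quantity $nv^\top\widehat\Sigma v$ is the squared norm of a projection of the noise vector onto at most $D$ dimensions. By [25], it is at most $\sigma^2(D+2\sqrt{DL}+2L)$ except with probability $e^{-L}$.

The squared error at $x$ is at most $4R^2\min(s,1)\le8R^2f(s)$, where $s=(v^\top x)^2/(4R^2)$. Theorem 2(i) bounds its mean by $2v^\top\widehat\Sigma v+8R^2\Gamma$. Now use (3). □

The classical distribution-free bound has an extra factor $\log n$ [16, Ch. 11], which was removed in expectation in [26]. Corollary 3 removes it with exponential confidence in the well-specified case.

## 5 Discussion

**Why the lower edge appears.** The upper spectral edge, used in [1], limits how loud a Gaussian sample can look. The risk in estimating a null space is that a direction looks too quiet, and this is governed by the lower edge. Theorems 2 and 3 show that intermittent Gaussian activations are asymptotically the worst case among all laws.

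**Why an exceptional set is needed.** A feature that fires with probability $1/n$ is absent from the calibration set with constant probability. Without assumptions, $\widehat\Sigma$ therefore need not dominate any positive multiple of the population covariance. Theorem 2(iii) says how much of the population must be discounted.

**Why $D$ rather than $D^2$.** A probe has $D(D+1)/2$ parameters. The proofs use the dimension only through the barrier parameter of $-\log\det$, which is $D$. The price is a multiplicative margin in the threshold, and Remark 2 shows what happens without one.

**Any estimator of the null space is covered.** The basis may come from a truncated SVD, an online tracker, a gap-free streaming method [27], or an adversary. Its threshold depends only on its measured leakage on the calibration set. These thresholds control false alarms. Detection power depends on how much the drift raises that leakage.

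## 6 Conclusion

Approximate silence on a calibration set transfers to new prompts for every activation law and for all quadratic probes at once. The cost of the transfer is $D/n$ with leading constant one, and the optimal threshold is the reciprocal of a lower Marchenko–Pastur edge. This gives null-space monitoring and editing finite-sample guarantees without a Gaussian model or an eigengap.

**Open problems.** (1) Can $n\Gamma$ be replaced by $(\sqrt D+C\sqrt L)^2$ for an absolute constant $C$? (2) What is the sharp form for dependent prompts? (3) Can the Lipschitz constants in Theorem 4 be replaced by sensitivities measured on the calibration set?

## Appendix

## A Proof of Theorem 2(iii)

Fix a sample for which (i) holds. For $\eta>0$, let $Q\succ0$ maximise

$$\Phi(Q)-\langle Q,\widehat\Sigma_\lambda+\eta I\rangle+\eta\log\det Q.$$

A maximiser exists by Lemma 1, after dividing by $\eta$. Put $u_\eta(A)=1/(1+\langle Q,A\rangle)$.

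Since $\|A\|_2\le\langle Q,A\rangle/\lambda_{\min}(Q)$, we may differentiate $\Phi$ under the integral. Stationarity gives

$$\int u_\eta^2A\,d\mu=\widehat\Sigma_\lambda+\eta I-\eta Q^{-1}\preceq\widehat\Sigma_\lambda+\eta I.$$

Take the inner product of the equality with $Q$. For $s=\langle Q,A\rangle$ we have $f(s)=(1-u_\eta)^2+u_\eta^2s$, so

$$\int(1-u_\eta)^2\,d\mu=\Phi(Q)-\langle Q,\widehat\Sigma_\lambda+\eta I\rangle+\eta D\le\Gamma+\eta D.$$

Along some sequence $\eta\downarrow0$, the functions $u_\eta$ converge weakly in $L^2(\mu)$ to a function $u$ with values in $[0,1]$. The functionals $\int(1-u)^2d\mu$ and $\int u^2\,v^\top Av\,d\mu$, for $v\in\mathbb R^D$, are convex. They are lower semicontinuous in norm by Fatou's lemma, and hence weakly lower semicontinuous. Both inequalities pass to the limit. □
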